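# Discretisation in information geometry: when one finite simplex suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computational information geometry replaces a statistical model by its image in a finite simplex, obtained by binning the sample space. This paper determines when that replacement is legitimate and what it costs, the cost being measured over all decision problems by Le Cam's deficiency. An arbitrary model has finite partitions which are nearly sufficient at every sample size simultaneously if and only if it has finite partitions which nearly preserve every Hellinger distance. Compact analytic models with a suitable envelope pass this test, however singular they are, while infinitely differentiable models can fail it. For smooth, non-degenerate analytic models on $\mathbb R^s$, the cost of using $K$ bins has exact order $K^{-2/s}$. The convex hull of a compact normal location family fails the test. For this model, $N$ observations can be binned with vanishing loss if and only if $K/(\log N/\log\log N)^{5/4}\to\infty$.

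## 1. Introduction

Anaya-Izquierdo, Critchley, Marriott and Vos [2] propose to carry out statistical inference inside a finite simplex. The sample space is cut into bins, so that a model becomes a subset of an extended multinomial family. Its information geometry [1] and its mixture geometry [12] can then be computed numerically. The programme rests on the claim that binning loses almost nothing.

Two results of [2] support this claim. Theorem 4.1 there concerns smooth densities with common compact support, and gives a partition, depending on the sample size $N$, which nearly preserves likelihood ratios. Theorem 4.2 there shows that the geometric tensors of an exponential family are nearly preserved. Neither shows that one simplex can stand in for the model as $N$ grows. With a fixed partition, errors in the log-likelihood accumulate, and in a singular model the Fisher information does not describe the inference problem.

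The present paper has four aims: (1) to characterise, without regularity conditions, the models for which one finite simplex serves all sample sizes and all decision problems; (2) to show that these include analytic models with arbitrary singularities; (3) to find the exact order of the loss in terms of the number of bins; and (4) to find how fast the simplex must grow for the full convex hull of the normal location family, where no fixed simplex will do.

The method is to rebuild the raw sample from its bins. Half of the binned data locate the unknown distribution, the other half are spread over the sample space accordingly, and the roles are then exchanged. The first step needs only one coarse partition, whose size does not depend on the accuracy required. This is what removes $N$ from the bounds.

The second step has two difficulties. Near the boundary of the simplex, an estimate may give no mass to a bin which matters. Also, the obvious way of filling a bin makes an error of first order in its width, whereas the true loss is of second order.

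### 1.1 Examples

Four examples run through the paper.

**Example 1. Censored exponential.** As in [2], an exponential survival time is observed up to a fixed censoring time. Its rate lies in a compact subinterval of $(0,\infty)$. This is the regular benchmark.

**Example 2. Finite normal mixtures.** There are $m\ge2$ components, with arbitrary weights, means in a non-degenerate compact interval, and variances in $[\sigma_-^2,\sigma_+^2]\subset(0,\infty)$. The parameter is not identifiable, and the Fisher information is singular wherever components merge or vanish.

**Example 3. A smooth family.** On $[-\pi,\pi]$ let $p_\theta(x)=\{1+e^{-1/\theta}\sin(x/\theta)\}/(2\pi)$ for $0<\theta\le1$, and let $p_0$ be uniform. This family is identifiable, bounded away from zero and infinitely differentiable in $(x,\theta)$.

**Example 4. The convex hull of a normal family.** The densities are $\int\varphi(x-\theta)\,dG(\theta)$, where $\varphi$ is the standard normal density and $G$ is any distribution on $[-1,1]$.

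### 1.2 The loss from discretisation

A model $\mathcal M$ is any set of two or more probability distributions on a measurable space $\mathcal X$. For a finite measurable partition $\Pi$, write $|\Pi|$ for its number of cells, $P_\Pi$ for the vector of cell probabilities, and $P_B$ for the conditional distribution on a cell $B$. The deficiency [10] of the binned sample is
$$
\delta_N(\Pi)=\inf_T\sup_{P\in\mathcal M}\mathrm{TV}\big(TP_\Pi^N,P^N\big),\qquad\text{and we put}\qquad \Delta(\Pi)=\sup_{N\ge1}\delta_N(\Pi).
$$
Here $T$ ranges over Markov kernels from $\Pi^N$ to $\mathcal X^N$, and TV is total variation distance. For any loss with values in $[0,1]$, every procedure based on the raw data can be matched by one based on the counts, with risk larger by at most $\delta_N(\Pi)$, up to an arbitrarily small amount.

**Definition 1.1.** The model $\mathcal M$ is *finitely discretisable* if $\inf_\Pi\Delta(\Pi)=0$.

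Several ingredients used below are due to others. That pairwise sufficiency implies sufficiency in dominated families is the theorem of Halmos and Savage [9]. Bounding a deficiency by estimating the parameter and then simulating is an idea of Le Cam [11]. The exchange of two half-samples is used by Nussbaum [14], and the linear smoothing of bins by Carter [4]. Multinomial approximation of sequences of product experiments goes back to Müller [13]. The Fisher information lost by grouping is studied in [16], and a notion of almost sufficiency based on the Fisher metric in [19]. The emphasis here is on conditions which are both necessary and sufficient, on bounds which hold uniformly in $N$ and through singularities, and on exact rates.

### 1.3 Structure of paper

Section 2 characterises finite discretisability. Section 3 treats analytic models and the number of bins they need. Section 4 deals with Example 4, and Section 5 lists some open points. The two reconstruction lemmas are in Appendix 1 and the remaining proofs are in Appendix 2. Throughout, $c$ and $C$ denote positive constants which may change from line to line.

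## 2. Finitely discretisable models

### 2.1 Pairs of distributions

Let $h^2(P,Q)=1-\int\sqrt{pq}$ be the squared Hellinger distance. Direct calculation gives
$$
h^2(P,Q)-h^2(P_\Pi,Q_\Pi)=\sum_{B\in\Pi}\sqrt{P(B)Q(B)}\;h^2(P_B,Q_B). \tag{2.1}
$$
The largest relative loss is
$$
\varepsilon(\Pi)=\sup_{P\ne Q}\left\{1-\frac{h^2(P_\Pi,Q_\Pi)}{h^2(P,Q)}\right\}.
$$
This involves only one observation and two distributions at a time. Let $\Delta_2(\Pi)$ be the supremum of $\Delta(\Pi)$ over all two-point submodels. Each of $\varepsilon$, $\Delta_2$ and $\Delta$ decreases under refinement.

**Theorem 2.1.** *For any model the following are equivalent:*

*(a) the model is finitely discretisable;*

*(b) $\inf_\Pi\Delta_2(\Pi)=0$;*

*(c) $\inf_\Pi\varepsilon(\Pi)=0$.*

*More precisely, every finite partition satisfies $\varepsilon(\Pi)^2/240\le\Delta_2(\Pi)\le\Delta(\Pi)$. If $\Pi$ refines a partition $\Pi_0$ with $K_0$ cells and $\varepsilon(\Pi_0)\le3/4$, then*
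$$
\Delta(\Pi)\le100\,K_0^{1/3}\,\varepsilon(\Pi)^{2/(3K_0+6)}. \tag{2.2}
$$

*Proof.* See Appendix 2.

Thus, if finite simplexes are adequate for testing simple hypotheses, they are adequate for every bounded decision problem. No assumption on dimension is made, since condition (c) itself forces the model to be bi-Lipschitz equivalent to a subset of a Euclidean space.

Supports may also vary. Suppose that $\mathcal X$ is cut into finitely many pieces, and that the conditional model on each piece satisfies (c). By (2.1) the whole model then satisfies (c), whatever probabilities it gives to the pieces, including zero.

### 2.2 The chords of a model

When the support is fixed, there is a criterion which makes no mention of partitions. Embed the model in $L^2(\mu)$ by $P\mapsto\sqrt p$, and call
$$
c_{PQ}=\frac{\sqrt p-\sqrt q}{\|\sqrt p-\sqrt q\|_2},\qquad P\ne Q,
$$
a *chord*. Limits of chords play the part of score functions in singular models [6].

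**Theorem 2.2.** *Let $\mathcal M$ be compact in Hellinger distance and consist of mutually absolutely continuous distributions. Then $\mathcal M$ is finitely discretisable if and only if its chords form a relatively compact subset of $L^2(\mu)$.*

*Proof.* See Appendix 2.

**Example 3 (continued).** As $\theta\to0$, the chord joining $p_\theta$ to $p_0$ is asymptotic to a normalised $\sin(x/\theta)$, which tends weakly to zero. The family is therefore not finitely discretisable. Smoothness, compactness and a single parameter are together not enough.

## 3. Analytic models

### 3.1 Singularities do no harm

**Definition 3.1.** Let $\Theta\subset\mathbb R^\ell$ be compact. A family of densities $\{p_\theta:\theta\in\Theta\}$ with respect to $\mu$ is *analytic* if there is a function $f>0$ such that $p_\theta\ge f$ for all $\theta\in\Theta$, and $\theta\mapsto p_\theta$ extends to a holomorphic map from a complex neighbourhood of $\Theta$ into $L^2(\mu/f)$.

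It suffices that $p_\theta(x)$ be holomorphic in $\theta$ on such a neighbourhood, with $|p_\theta(x)|\le F(x)$ there and $\int F^2/f\,d\mu<\infty$. The sample space is arbitrary. Nothing is assumed about identifiability or about the rank of the Fisher information.

**Theorem 3.1.** *Every analytic model is finitely discretisable.*

*Proof.* See Appendix 2.

The proof uses the ideal generated by the coordinates of $p_\theta-p_{\theta'}$. Such ideals are familiar from singular learning theory [18] and from the study of Bautin ideals [5]. A finite union of analytic models with a common $f$ is again analytic, so one partition also serves for selecting among them.

**Example 1 (continued).** Take $\mu$ to be Lebesgue measure plus an atom at the censoring time. Then $f$ and $F$ may be taken constant, and Theorem 3.1 applies.

**Example 2 (continued).** This model is finitely discretisable *if and only if* $\sigma_+^2<2\sigma_-^2$.

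If the inequality holds, take $F$ and $f$ proportional to normal densities with variances slightly above $\sigma_+^2$ and slightly below $\sigma_-^2$ respectively. Then $\int F^2/f<\infty$.

If it fails, let $P_t=(1-t)N(a,\sigma_-^2)+tN(a,\sigma_+^2)$. The $\chi^2$-divergence of $P_1$ from $P_0$ is infinite, so $h^2(P_t,P_0)/t^2\to\infty$ by Fatou's lemma. After any finite binning this ratio stays bounded. Hence $\varepsilon(\Pi)=1$ for every $\Pi$.

### 3.2 The number of bins

Now let $\mathcal X=\mathbb R^s$, with Lebesgue measure, and consider the following conditions on an analytic model.

(S1) For every $M$, the map $\theta\mapsto p_\theta$ extends holomorphically into the Hilbert space $E_M$ with squared norm $\sum_{|\alpha|\le2}\int(1+|x|)^M|\partial^\alpha v|^2/f$.

(S2) Each $p_\theta$ is $C^2$, and $|\partial^\alpha p_\theta|\le C(1+|x|)^kp_\theta$ for some $k\ge0$, all $|\alpha|\le2$ and all $\theta\in\Theta$.

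(S3) There are $s$ line segments in $\Theta$ whose scores $u_1,\dots,u_s$ at their initial points form a $C^1$ map on $\mathbb R^s$ with non-singular Jacobian somewhere.

Here $\partial^\alpha$ denotes differentiation in $x$. Since deficiency is unchanged by a one-to-one transformation of the sample space, the conditions may be checked in any convenient coordinates.

**Theorem 3.2.** *Under (S1) and (S2), $\inf_{|\Pi|\le K}\Delta(\Pi)\le CK^{-2/s}$. If (S3) also holds, then*
$$
cK^{-2/s}\le\inf_{|\Pi|\le K}\ \sup_{N\ge1}\ \delta_N(\Pi)\le CK^{-2/s}\qquad\text{for all }K\ge1.
$$
*The constants depend only on the model.*

*Proof.* See Appendix 2.

The lower bound comes from the Fisher information lost as $N\to\infty$. The substance of the theorem is that no sample size, decision problem or singularity leads to a loss of larger order.

**Example 2 (continued).** When $\sigma_+^2<2\sigma_-^2$, the envelopes above give (S1), and (S2) holds with $k=2$. Translating a single normal distribution gives (S3). The loss is therefore of exact order $K^{-2}$.

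## 4. Inference on mixtures

Example 4 has infinite dimension in the mixture geometry. Every finite partition gives two different mixtures the same cell probabilities, so the model is not finitely discretisable.

It is observed in [2] that convex hulls of exponential families have full dimension and yet lie close to low-dimensional sets. For Example 4, the dimension visible to $N$ observations is known to be of order
$$
d=d_N=\frac{\log N}{\log\log N};
$$
see [15]. Data compression to polylogarithmic size has also been used to speed up the nonparametric maximum likelihood estimate [20]. The next theorem gives the size of simplex needed to preserve the whole experiment.

**Theorem 4.1.** *Consider Example 4 and fix $M>0$. There are constants $c,C$, depending only on $M$, such that for all large $N$ and all $1\le K\le(\log N)^M$,*
$$
c\min\left\{1,\frac{d^{5/2}}{K^2}\right\}\le\inf_{|\Pi|\le K}\delta_N(\Pi)\le C\min\left\{1,\frac{d^{5/2}}{K^2}\right\}.
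$$
*The upper bound is attained by intervals of equal width together with one tail cell. In particular, asymptotically sufficient partitions with at most $K_N$ cells exist if and only if*
$$
K_N\Big/\left(\frac{\log N}{\log\log N}\right)^{5/4}\to\infty.
$$

*Proof.* See Appendix 2.

The exponent has a simple interpretation. With $K$ bins, a typical one of the $d$ visible directions loses a fraction $(d/K)^2$ of its information. These losses add up, and they become detectable when their total $d^3/K^2$ reaches $\sqrt d$, the standard deviation of a $\chi^2_d$ variable up to a constant. The simplex must therefore have more cells than the effective dimension, by a factor exceeding $d^{1/4}$.

## 5. Discussion and further work

The results describe when a finite simplex is a faithful proxy for a model. The general criterion involves only pairs of distributions. It is met by analytic models, singular or not. It fails when chords escape to high frequencies, as in Example 3, or to the tails, as in Example 2 with widely spread variances.

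Three points remain open. The exponent in (2.2) has not been optimised. The constants in Section 3 rest on a Noetherian argument and are not effective. Finally, countable partitions, which lead to the infinite simplexes envisaged in [2], might recover some of the models excluded here. They would need a replacement for the coarse finite partition used in Lemma A.1.

## Appendix 1: On the reconstruction of a sample from its bins

Recall that $h^2\le\mathrm{TV}$ and $\mathrm{TV}(P^n,Q^n)\le\sqrt{2n}\,h(P,Q)$. Given a partition $\Pi_0$, write $h_0(P,Q)=h(P_{\Pi_0},Q_{\Pi_0})$.

**Lemma A.1.** *Let $\Pi$ refine a partition $\Pi_0$ with $K_0$ cells, and fix $N$. Suppose that to each $Q\in\mathcal M$ there corresponds a Markov kernel $L_Q$ from $\Pi$ to $\mathcal X$, and that for some function $\omega$,*
$$
h(P,L_QP_\Pi)\le\omega\{h_0(P,Q)\}\qquad\text{for all }P,Q\in\mathcal M.
$$
*Then*
$$
\delta_N(\Pi)\le2\sup_HE\min\{1,\sqrt{2N}\,\omega(H)\},
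$$
*the supremum being over finitely valued random variables $H\ge0$ with $EH^2\le12K_0/N$.*

*Proof.* Split the sample into halves of sizes $n_1=\lceil N/2\rceil$ and $n_2=\lfloor N/2\rfloor$. Suppose $N\ge2$, so that each half has size $n\ge N/3$. The frequencies $\hat\pi$ of the cells of $\Pi_0$ in either half satisfy
$$
Eh^2(\hat\pi,P_{\Pi_0})\le\tfrac12E\chi^2(\hat\pi,P_{\Pi_0})\le(K_0-1)/(2n).
$$
Let $\hat Q\in\mathcal M$ minimise $h(\hat\pi,Q_{\Pi_0})$ to within $N^{-1/2}$. Then $h_0(P,\hat Q)\le2h(\hat\pi,P_{\Pi_0})+N^{-1/2}$, so $Eh_0^2(P,\hat Q)\le12K_0/N$. For $N=1$, any fixed $\hat Q$ satisfies this bound.

Let $\eta$ be the supremum in the statement. Compute $\hat Q$ from the second half, and pass each label of the first half independently through $L_{\hat Q}$. Conditionally on the second half, the output is a sample from $L_{\hat Q}P_\Pi$. The joint law of the output and the second-half labels is therefore within $\eta$ of $P^{n_1}\otimes P_\Pi^{n_2}$.

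Now compute a new $\hat Q$ from the $\Pi_0$-cells of the values just generated, and use it to transform the second half. By the same argument, this kernel takes $P^{n_1}\otimes P_\Pi^{n_2}$ to within $\eta$ of $P^N$. Since kernels contract total variation, the total error is at most $2\eta$. ∎

The next lemma provides kernels whose error is of second order in the bin width. Take a grid of cubes of side $w$ in $\mathbb R^s$, and let $B^+$ be the union of a cube $B$ and its neighbours. For a density $p$, write $\|u\|_p^2=\int|u|^2/p$.

**Lemma A.2.** *Let $\mathcal M$ consist of positive $C^2$ densities on an open set $\mathcal X\subset\mathbb R^s$. Let $A$ be a finite union of cubes $B$ with $B^+\subset\mathcal X$, and let $A^+$ be the union of these $B^+$. Suppose that for each such $B$ there is $b_B\in(0,1/w]$ with*
$$
|\nabla q|\le b_Bq,\qquad|\nabla^2q|\le b_B^2q\qquad\text{on }B^+,\text{ for all }q\in\mathcal M.
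$$
*Put $\kappa=w^2b_B^2$ on each $B\subset A$, and $\kappa=1$ off $A$. If every cube of $A^+$ is a union of cells of $\Pi$, there are kernels $L_Q$ such that, with $v=p-q$,*
$$
h(P,L_QP_\Pi)\le C\left(1+\frac{\|\kappa q\|_p}{\int\kappa q}\right)\left(\|\kappa v\|_p+w^2\|1_{A^+}\nabla^2v\|_p\right),
$$
*where $C$ depends only on $s$.*

*Proof.* Given a cube of $A^+$, propose a uniform point of that cube plus an independent uniform vector in $[-w/2,w/2]^s$. If the original observation has density $u$, the proposal has density $Lu$ on $A$, where $Lu$ is the multilinear interpolant of the cube averages of $u$.

On $B$, the function $Lu$ depends only on the restriction of $u$ to $B^+$, and $L$ reproduces affine functions. Each density in $\mathcal M$ varies by a bounded factor on $B^+$. Taylor's theorem, and Poincaré's inequality applied twice on each $B^+$, therefore give respectively
$$
|Lq-q|\le C_1\kappa q\ \text{ on }A,\qquad\|1_A(Lv-v)\|_p\le Cw^2\|1_{A^+}\nabla^2v\|_p.
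$$

Accept the proposal with probability $a=1_A/(1+2C_1\kappa)$. Then $c\kappa q\le q-aLq\le C\kappa q$ everywhere. If the proposal is rejected, or if none was made, draw instead from the density
$$
r=\frac{q-aLq}{\int(q-aLq)}.
$$
This defines $L_Q$. Under $P$ the output has density $\tilde p=aLp+(1-\int aLp)\,r$. Since $\int v=0$, writing $e=v-aLv$ gives
$$
\tilde p-p=-e+\Big(\int e\Big)r.
$$
Finally,
$$
|e|\le C\kappa|v|+1_A|Lv-v|,\qquad\Big|\int e\Big|\le\|e\|_p,\qquad\|r\|_p\le\frac{C\|\kappa q\|_p}{\int\kappa q},
$$
and $h(P,L_QP_\Pi)\le\|\tilde p-p\|_p$. These bounds give the result. ∎

## Appendix 2: Proofs

### Proof of Theorem 2.1

The equivalences follow from the stated inequalities, and $\Delta_2\le\Delta$ is clear.

*Lower bound.* Fix $P\ne Q$, with relative loss $\varepsilon$. Let $a=1-h^2$ and $a_\Pi=a+\varepsilon h^2$ be their affinities before and after binning. With $N=\lfloor1/h^2\rfloor$ we have $Nh^2\ge1/2$ and $a^{N-1}\ge1/e$. Hence
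$$
a_\Pi^N-a^N\ge Na^{N-1}\varepsilon h^2\ge\varepsilon/(2e).
$$
Suppose a kernel reproduces both $P^N$ and $Q^N$ to within $\delta$. Kernels increase affinity, and a change of $\delta$ in total variation moves a square-root density by at most $\sqrt{2\delta}$ in $L^2$. So $a_\Pi^N\le a^N+2\sqrt{2\delta}$. It follows that $\delta\ge\varepsilon^2/(32e^2)\ge\varepsilon^2/240$.

*Upper bound.* Take any $\varepsilon>\varepsilon(\Pi)$ and put $\gamma=3\varepsilon^{1/(K_0+2)}$. We may assume $\gamma\le1$, since otherwise the bound is trivial. Fix $N$, and put $\lambda=(K_0/\gamma)^{1/3}$ and $r=\lambda/\sqrt N$.

By assumption $h\le2h_0$ on $\mathcal M$, and $h_0$ is a Euclidean distance in $\mathbb R^{K_0}$. For each $Q$, the ball $\{P\in\mathcal M:h_0(P,Q)\le r\}$ therefore contains a $\gamma r$-net $\mathcal N$ for $h_0$ with $|\mathcal N|\le(3/\gamma)^{K_0}$.

For each cell $B\in\Pi$, let $Q^B$ be a member of $\mathcal N$ which gives $B$ the *largest* probability. Let $L_Q(B)$ be its conditional distribution on $B$, chosen arbitrarily on $B$ if this probability is zero. For $P$ in the ball,
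$$
h^2(P,L_QP_\Pi)=\sum_BP(B)\,h^2\{P_B,L_Q(B)\}.
$$
Choose $Q'\in\mathcal N$ with $h(P,Q')\le2\gamma r$, and split the cells into two classes.

If $P(B)>4Q^B(B)$, then $P(B)>4Q'(B)$, and so $P(B)\le4\{\sqrt{P(B)}-\sqrt{Q'(B)}\}^2$. These cells contribute at most $8h^2(P,Q')\le32\gamma^2r^2$.

For the other cells, $P(B)\le2\sqrt{P(B)Q^B(B)}$. Group them according to $Q^B$ and apply (2.1). They contribute at most
$$
2\varepsilon\sum_{Q''\in\mathcal N}h^2(P,Q'')\le32|\mathcal N|\varepsilon r^2\le32\gamma^2r^2.
$$

Lemma A.1 now applies with $\omega(t)=8\gamma r$ for $t\le r$ and $\omega(t)=1$ otherwise. By Markov's inequality,
$$
\delta_N(\Pi)\le24\gamma\lambda+24K_0/\lambda^2=48K_0^{1/3}\gamma^{2/3}.
$$
Letting $\varepsilon$ decrease to $\varepsilon(\Pi)$ gives (2.2). ∎

### Proof of Theorem 2.2

Take $\mu\in\mathcal M$, so that all densities are positive almost everywhere, and ignore null cells. Let $\rho_{PQ}$ be the distance from $c_{PQ}$ to the space
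$$
\{g\sqrt q:\ g\text{ constant on the cells of }\Pi\}.
$$
This space contains $\sqrt q$. Its squared distance from $\sqrt p$ is $\sum_BP(B)\{1-(1-h_B^2)^2\}$, where $h_B=h(P_B,Q_B)$. Hence
$$
\sum_BP(B)h_B^2\le2h^2(P,Q)\rho_{PQ}^2\le2\sum_BP(B)h_B^2. \tag{A.1}
$$

Suppose that the chords have compact closure $\mathcal C$, and let $\eta>0$. For each $(Q,c)\in\mathcal M\times\mathcal C$ there is a simple function $g$ with $\|c-g\sqrt q\|_2<\eta$. The same $g$ works on a neighbourhood of $(Q,c)$. By compactness finitely many such functions suffice, and they generate a partition with $\rho_{PQ}\le\eta$ for all ordered pairs. Then (2.1), (A.1) and the inequality $2\sqrt{P(B)Q(B)}\le P(B)+Q(B)$ give $\varepsilon(\Pi)\le2\eta^2$. Theorem 2.1 now applies.

Conversely, take $\Pi$ with $\varepsilon(\Pi)\le\eta^2$. By compactness, $m=\inf_{Q,B}Q(B)>0$. The chords with $h(P,Q)\ge m/2$ form a compact set. For the remaining pairs $P(B)\le2Q(B)$ for all $B$, so (2.1) and (A.1) give $\rho_{PQ}^2\le2\eta^2$. These chords lie within $2\eta$ of the compact set of functions $g\sqrt q$ with $Q\in\mathcal M$, $g$ constant on cells and $|g|\le m^{-1/2}$. Since $\eta$ is arbitrary, the chords are totally bounded. ∎

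### Proof of Theorem 3.1

We use the division theorem with bounds [8, Chapter II, Section D]. Let $g_1,\dots,g_r$ be holomorphic on a neighbourhood $W$ of $z_0$. Then there are a smaller neighbourhood $W'$ and a constant $C$ with the following property. Every bounded holomorphic $g$ on $W$, whose germ at $z_0$ lies in the ideal generated by the $g_j$, can be written on $W'$ as $\sum a_jg_j$ with $|a_j|\le C\sup_W|g|$.

**Lemma A.3.** *Let $\theta\mapsto p_\theta$ be a holomorphic map from a complex neighbourhood of a compact set $\Theta$ into a Hilbert space $E$. Then the vectors $(p_\theta-p_{\theta'})/\|p_\theta-p_{\theta'}\|_E$, for $\theta,\theta'\in\Theta$ with $p_\theta\ne p_{\theta'}$, form a relatively compact set.*

*Proof.* Put $G(z)=p_\theta-p_{\theta'}$ for $z=(\theta,\theta')$. Fix $z_0\in\Theta^2$ and a neighbourhood $W$ whose closure is compact and lies in the domain of $G$.

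The ring of germs at $z_0$ is Noetherian. So the ideal generated by all the functions $\langle G,e\rangle$, $e\in E$, is generated by finitely many of them, each of which is bounded by a multiple of $\|G\|_E$. The division theorem gives $W'$ and $C$ such that
$$
|\langle G(z),e\rangle|\le C\,\|G(z)\|_E\,\sup_W|\langle G,e\rangle|\qquad(z\in W',\ e\in E).
$$
Given $\eta>0$, the compact set $G(\overline W)$ lies within $\eta$ of some finite-dimensional subspace $V$. Taking unit vectors $e\perp V$ shows that $G(z)/\|G(z)\|_E$ lies within $C\eta$ of $V$ for all $z\in W'$. These unit vectors are therefore totally bounded. Finitely many sets $W'$ cover $\Theta^2$. ∎

Apply the lemma with $E=L^2(\mu/f)$, and let $\mathcal S$ be the closure of the resulting set of unit vectors. The map
$$
(u,\theta,\theta')\mapsto\frac{u}{\sqrt{p_\theta}+\sqrt{p_{\theta'}}}
$$
from $\mathcal S\times\Theta^2$ to $L^2(\mu)$ is continuous, by dominated convergence and the bound $p_\theta\ge f$. It never vanishes, so its normalisation has compact range. That range contains every chord. The model is compact and its densities are positive, so Theorem 2.2 applies. ∎

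### Proof of Theorem 3.2

*Upper bound.* Since $\int f\le1$, the $L^1$ norm is continuous on $E_M$. It is therefore bounded below on the compact set given by Lemma A.3. Consequently,
$$
\|p-q\|_{E_M}\le C_M\,h(P,Q)\qquad(P,Q\in\mathcal M). \tag{A.2}
$$
By Theorems 3.1 and 2.1, there is a fixed partition $\Pi_0$ with $h\le2h_0$.

Change variables by $y_j=\arctan x_j$. The sample space becomes an open cube, and the distance $t(y)$ to its boundary is comparable to $(1+|x|)^{-1}$. All derivatives and Jacobians introduced by this change grow polynomially in $|x|$. In the new coordinates, with $k'=k+2$, condition (S2) gives
$$
|\nabla q|\le Ct^{-k'}q,\qquad|\nabla^2q|\le Ct^{-2k'}q.
$$
For $M$ large enough, (S1) and (A.2) give, with $v=p-q$,
$$
\|t^{-2k'}q\|_p\le C,\qquad\|t^{-2k'}v\|_p+\|\nabla^2v\|_p\le Ch(P,Q).
$$

Cut the cube into cubes of side $w$, and let $\Pi$ be the common refinement with $\Pi_0$. Put $b_B=C\sup_{B^+}t^{-k'}$. Let $A$ consist of those cubes for which $t\ge w$ on $B^+$ and $wb_B\le1$. Then $cw^2\le\kappa\le Cw^2t^{-2k'}$ everywhere. Lemma A.2 gives
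$$
h(P,L_QP_\Pi)\le Cw^2h_0(P,Q).
$$
Lemma A.1 then gives $\delta_N(\Pi)\le Cw^2\sqrt{K_0}$ for every $N$. Since $|\Pi|\le CK_0w^{-s}$, the upper bound follows.

*Lower bound.* Let $P_\tau$, $\tau\ge0$, be one of the segments in (S3), with score $u$ and information $I$ at $\tau=0$. It is differentiable in quadratic mean, by analyticity and the bound $p_\tau\ge f$. The binned family has score $E(u\mid\Pi)$ and information $I_\Pi$.

Take $\tau=(NI)^{-1/2}$. By local asymptotic normality [17, Chapter 7], the total variation distance between $P_0^N$ and $P_\tau^N$ tends to $2\Phi(1/2)-1$. After binning it tends to $2\Phi(\sqrt{I_\Pi/I}/2)-1$. The two distances differ by at most $2\delta_N(\Pi)$, so
$$
\Delta(\Pi)\ge c(I-I_\Pi)=c\,E\{u-E(u\mid\Pi)\}^2.
$$

Add these bounds over the $s$ segments, and restrict the integrals to a small ball $O$ on which $\mathbf u=(u_1,\dots,u_s)$ is bi-Lipschitz. This gives
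$$
\Delta(\Pi)\ge c\int_O\operatorname{dist}\{\mathbf u(x),Z\}^2\,dx
$$
for some set $Z$ of at most $K$ points. Balls of radius $cK^{-1/s}$ about these points have preimages covering at most half of $O$, as in the usual quantisation bound [7]. Hence $\Delta(\Pi)\ge cK^{-2/s}$. ∎

### Proof of Theorem 4.1

Throughout, $N$ is large. Let $H_j$ be the Hermite polynomials, defined by $e^{\theta z-\theta^2/2}=\sum\theta^jH_j(z)/j!$. The functions $\psi_j=H_j/\sqrt{j!}$ are orthonormal in $L^2(\varphi)$, whose norm is written $\|\cdot\|$. Cauchy's estimate on $|\theta|=\sqrt j$ gives, for complex $z$,
$$
\frac{|H_j(z)|}{j!}\le\Big(\frac{e^{5/2}}{\sqrt j}\Big)^je^{|z|^2/8},\qquad|\psi_j(z)|\le e^{5j/2+|z|^2/8}. \tag{A.3}
$$
Suppose that $n$ is large and $|u(x)|\le2e^{5n/2+x^2/8}$. By (A.3), this holds in particular for polynomials of degree at most $n$ with $\|u\|=1$. Then
$$
\int_{|x|>6\sqrt n}|u|^2e^{|x|}\varphi\le e^{-3n}. \tag{A.4}
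$$
Every density in the model has the form $p=\varphi g$, where $g(x)=\int e^{\theta x-\theta^2/2}dG(\theta)$. It satisfies
$$
e^{-|x|-1/2}\le g\le e^{|x|},\qquad|p'|\le(1+|x|)p,\qquad|p''|\le2(1+|x|)^2p.
$$

Steps 1 to 3 prove the upper bound, and Steps 4 to 6 the lower bound.

**Step 1: a Bernstein inequality.** Put $D=\lceil8d\rceil$ and $R=6\sqrt D$. For $p,q\in\mathcal M$, let $v=p-q$ and $V=\|v\|_p+N^{-2}$. We claim that
$$
\|v1_{|x|>R}\|_p\le2e^{-D}V,\qquad\|v^{(j)}1_{|x|\le R+2}\|_p\le Cd^{j/2}V\quad(j=1,2). \tag{A.5}
$$

Write $v/\varphi=T+\rho$, where $T$ is the Hermite expansion up to degree $D$. The moments of a mixing distribution are bounded by one, and $D^{D/2}=N^{4+o(1)}$. So (A.3) gives $|\rho(z)|\le N^{-3}e^{|z|^2/8}$. In particular $\|\varphi T\|_p\le V$.

By (A.4), every polynomial $u$ of degree at most $D$ satisfies
$$
e^{-C\sqrt d}\|u\|\le\|\varphi u\|_p\le e^{C\sqrt d}\|u\|,\qquad\|\varphi u1_{|x|>R}\|_p\le e^{-D}\|\varphi u\|_p.
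$$
This proves the first claim. Also $\|u'\|\le\sqrt D\|u\|$, so that $\|T(\cdot\pm i)\|\le e^{\sqrt D}\|T\|$ by Taylor's formula. Since $|\varphi(x\pm i)|=e^{1/2}\varphi(x)$, it follows that $\|v(\cdot\pm i)\|_p\le e^{C\sqrt d}V$.

For $|y|\le1$ we have $\cos(1)\,g(x)\le\operatorname{Re}g(x+iy)$ and $|g(x+iy)|\le g(x)$. Thus $|p(x+iy)|$ is comparable to $p(x)$, and $U=v/\sqrt p$ is holomorphic and rapidly decreasing on this strip. By Plancherel's theorem,
$$
\int|\hat U|^2\le V^2,\qquad\int e^{2|\xi|}|\hat U(\xi)|^2d\xi\le e^{C\sqrt d}V^2.
$$
Splitting the frequencies at a large multiple of $\sqrt d$ gives $\|U^{(j)}\|_2\le Cd^{j/2}V$ for $j=1,2$. Differentiating $v=U\sqrt p$, and using the bounds on $p'$ and $p''$, proves the second claim.

**Step 2: a coarse partition.** Let $\Pi_0$ consist of intervals of length $w_0=c_0/\sqrt d$, covering $[-R-1,R+1]$ and lying in $[-R-2,R+2]$, together with the remaining tail cell. Thus $K_0\le Cd$.

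Each $p$ varies by a bounded factor on each interval. Put $\chi^2=\sum\{P(B)-Q(B)\}^2/P(B)$, the sum being over the intervals. Poincaré's inequality and (A.5) give
$$
V\le C\chi+(Cc_0+2e^{-D})V+N^{-2}.
$$
Fix $c_0$ small enough to absorb the middle term.

Every interval has $P(B)\ge e^{-Cd}=N^{-o(1)}$. If $h_0(P,Q)\le N^{-1/3}$, it follows that $Q(B)\le4P(B)$ and hence that $\chi^2\le18h_0^2$. Therefore
$$
V\le C\{h_0(P,Q)+N^{-2}\}\qquad\text{whenever }h_0(P,Q)\le N^{-1/3}. \tag{A.6}
$$

**Step 3: reconstruction.** We may assume $K\ge d^{5/4}$. Divide the intervals of $\Pi_0$ into equal parts of length $w\asymp\sqrt d/K$, obtaining a partition $\Pi$ with at most $K$ cells.

Apply Lemma A.2, with $A$ the union of the small intervals meeting $[-R,R]$ and with $b_B=C\sqrt d$. Then $\kappa\asymp w^2d$ on $A$. We have $\|q\|_p\le C$ and $\|q1_{|x|>R}\|_p\le e^{-D/2}$. Moreover $e^{-D/2}=o(w^2d)$, because $K\le(\log N)^M$. Thus $\|\kappa q\|_p\le C\int\kappa q$, and (A.5) gives
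$$
h(P,L_QP_\Pi)\le Cw^2d\,V.
$$
Combining this with (A.6) and Lemma A.1,
$$
\delta_N(\Pi)\le Cw^2d\sqrt{K_0}+CK_0N^{-1/3}\le Cd^{5/2}/K^2.
$$

**Step 4: a linear submodel.** Put
$$
n=\Big\lfloor\frac{d}{100(2M+4)}\Big\rfloor,\qquad a=d^{-2M-2},\qquad\alpha=2(n+1)a.
$$
Let $G_0$ be uniform on the nodes $\theta_l=al/n$, $0\le l\le n$, and write $p_0=\varphi g_0$ for the corresponding mixture.

For $1\le j\le n$, let $\nu_j$ be the signed measure on the nodes which sends a function to $\sqrt{j!}$ times the coefficient of $\theta^j$ in its interpolating polynomial. It has total mass zero. By Lagrange's formula and the inequality $d^d\le N$,
$$
|d\nu_j/dG_0|\le(n+1)\sqrt{n!}\,(2n/a)^n\le N^{1/100}.
$$

Let $W(\theta)=\prod_l(\theta-\theta_l)$, and give the polynomial $\sum c_j\theta^j$ the norm $\sum|c_j|\alpha^j$. Then $\theta^{n+1}-W$ has norm at most $(\alpha+a)^{n+1}-\alpha^{n+1}\le\alpha^{n+1}$. Multiplication by $\theta$ modulo $W$ therefore has norm at most $\alpha$, and the coefficient of $\theta^j$ in $\theta^i \bmod W$ is at most $\alpha^{i-j}$ in modulus. Expanding in Hermite polynomials,
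$$
\varphi*\nu_j=\varphi(\psi_j+r_j),\qquad r_j=\sum_{i>n}c_{ij}\psi_i,\qquad|c_{ij}|\le\alpha^{i-n}.
$$
In particular $\|r_j\|\le2\alpha$. Likewise $g_0=\psi_0+r_0$ with $\|r_0\|\le2\alpha$.

The scores in the directions $\nu_j$ are $u_j=(\psi_j+r_j)/g_0$. Let $I$ be their covariance matrix under $p_0$. By (A.3), each $\psi_j+r_j$ satisfies (A.4). Also $g_0=1+o(1)$ uniformly on $|x|\le6\sqrt n$. Hence all eigenvalues of $I$ tend to one.

**Step 5: the information lost by any partition.** Let $|\Pi|\le K$, let $I_\Pi$ be the covariance matrix of $E(u\mid\Pi)$, and put $\Lambda=\operatorname{tr}\{I^{-1}(I-I_\Pi)\}$. We claim that
$$
\Lambda\ge c\,n\min\{1,n^2/K^2\}. \tag{A.7}
$$

Append the coordinate $u_0=1$ to $u$. Let $m_B\in\mathbb R^{n+1}$ be the conditional mean of $u$ on $B$, and let $B(x)$ be the cell containing $x$. Then
$$
2\Lambda\ge\operatorname{tr}(I-I_\Pi)=\int|u-m_{B(x)}|^2p_0.
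$$
Put $\Psi=\sqrt\varphi\,(\psi_0,\dots,\psi_n)$ and $\Omega=\sqrt n/100$. Restricting the integral to $|x|\le\Omega$ and using Minkowski's inequality,
$$
C\sqrt\Lambda\ge\Big(\int_{-\Omega}^{\Omega}\operatorname{dist}\{\Psi(x),\mathbb Rm_{B(x)}\}^2dx\Big)^{1/2}-C\alpha\sqrt n. \tag{A.8}
$$

The functions $e^{-|\zeta|^2/2}\zeta^j/\sqrt{j!}$ are orthonormal on $\mathbb C$ for the measure $\pi^{-1}\times$ area. The Bargmann map
$$
\mathcal B:\ z\mapsto e^{-|\zeta|^2/2}\sum_{j=0}^nz_j\frac{\zeta^j}{\sqrt{j!}}
$$
is therefore a contraction from $\mathbb C^{n+1}$ into $L^2$ of the square $\{\zeta=\xi+i\eta:|\xi|,|\eta|\le\Omega\}$. By (A.3), on this square $\mathcal B\Psi(x)$ differs by at most $e^{-n}$ from
$$
\Gamma_x(\zeta)=\sqrt{\varphi(x)}\,e^{\zeta x-\zeta^2/2-|\zeta|^2/2}=(2\pi)^{-1/4}e^{-(x-2\xi)^2/4}\,e^{i\eta(x-\xi)}.
$$
For $|x|\le\Omega$ we have $\|\Gamma_x\|_2^2\ge c\Omega$. Inner products factorise in $\xi$ and $\eta$, giving
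$$
|\langle\Gamma_x,\Gamma_{x'}\rangle|\le\left|\frac{\sin\Omega(x-x')}{\Omega(x-x')}\right|\,\|\Gamma_x\|_2\|\Gamma_{x'}\|_2.
$$
So the sine of the angle between $\Gamma_x$ and $\Gamma_{x'}$ is at least $c\min\{1,\Omega|x-x'|\}$.

This sine is a metric on complex lines. Hence, for $t$ below an absolute constant, those $x$ for which $\Gamma_x$ makes an angle of sine at most $t$ with a given line form a set of diameter at most $Ct/\Omega$. Take $t=c\min\{1,\Omega^2/K\}$. The sets belonging to the at most $K$ lines $\mathbb C\,\mathcal Bm_B$ then cover at most half of $[-\Omega,\Omega]$. Therefore
$$
\int_{-\Omega}^\Omega\operatorname{dist}\{\Gamma_x,\mathbb C\,\mathcal Bm_{B(x)}\}^2dx\ge c\,\Omega^2t^2.
$$
Since $\mathcal B$ is a contraction, the first term on the right of (A.8) is at least $c\Omega t-Cne^{-n}$. Both error terms are negligible, because $K\le d^{2M}$ and $\alpha\le Cd^{-2M-1}$. This proves (A.7).

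**Step 6: a decision problem.** Drop the coordinate $u_0$, and replace $\nu$ and $u$ by $I^{-1/2}\nu$ and $I^{-1/2}u$. The scores are now orthonormal, with $|u|\le N^{1/50}$ and $|d\nu/dG_0|\le N^{1/50}$.

For $\beta\in\mathbb R^n$ with $|\beta|\le N^{1/100}$, the measure $G_0+N^{-1/2}\beta\cdot\nu$ is a distribution on $[-1,1]$. Its mixture density is $p_0(1+N^{-1/2}\beta\cdot u)$. Give $\beta$ the standard normal prior conditioned on this ball. The task is to find $\hat\beta$ with $|\hat\beta-\beta|^2\le n/2$.

Let $\bar u=E(u\mid\Pi)$, with covariance matrix $J$. Its eigenvalues $J_j$ lie in $[0,1]$, and $\sum(1-J_j)=\Lambda$. Put $S=N^{-1/2}\sum\bar u(X_i)$ and $\hat J=N^{-1}\sum\bar u(X_i)\bar u(X_i)^\top$. Uniformly on the ball, the binned log-likelihood ratio is
$$
\beta\cdot S-\tfrac12\beta^\top\hat J\beta+O(N^{-2/5}).
$$
Under the joint law of $\beta$ and the data, $E|S|^2\le3n$. By Chebyshev's inequality, outside an event of probability $O(N^{-1/60})$ we have $|S|\le N^{1/100}/2$ and $\|\hat J-J\|\le N^{-1/4}$. Outside this event, the posterior is therefore within $O(N^{-1/60})$ in total variation of the normal law with mean $(\mathrm{Id}+J)^{-1}S$ and covariance $(\mathrm{Id}+J)^{-1}$.

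By Anderson's inequality [3], a ball of given radius has the largest normal probability when it is centred at the mean. The best probability of success is thus
$$
\Pr\Big\{\sum_j\frac{Z_j^2}{1+J_j}\le\frac n2\Big\}+O(N^{-1/60}),
$$
where the $Z_j$ are independent standard normal variables. The same calculation applies to the raw data, with every $J_j=1$. The two probabilities of success differ by at most $\delta_N(\Pi)$. Hence
$$
\delta_N(\Pi)\ge\Pr\Big\{\frac n{1+Y}<|Z|^2\le n\Big\}-O(N^{-1/60}),\qquad Y=\sum_j\frac{1-J_j}{1+J_j}\,\frac{Z_j^2}{|Z|^2}.
$$

Here $Y\in[0,1]$ is independent of $|Z|^2$, with $EY\ge\Lambda/(2n)$ and $EY^2\le3(EY)^2$. By the Paley–Zygmund inequality, $Y\ge EY/2$ with probability at least $1/12$. On that event the interval $(n/(1+Y),n]$ has length at least $\Lambda/8$. The $\chi^2_n$ density is at least $c/\sqrt n$ on $[n-\sqrt n,n]$. Using (A.7),
$$
\delta_N(\Pi)\ge c\min\{1,\Lambda/\sqrt n\}-O(N^{-1/60})\ge c'\min\{1,d^{5/2}/K^2\}.
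$$

This proves the two-sided bound. The final assertion follows by taking $M=2$ and noting that $\inf_{|\Pi|\le K}\delta_N(\Pi)$ is non-increasing in $K$. ∎
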